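# The price of separability in slate bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the reward of a slate bandit is non-separable, running a separate learner in every slot is suboptimal. We ask how much the *best* such learners lose. With $M$ independent slots, the usual mean-based learners can lose a factor of order $M$. We give a slot-wise algorithm that loses only a factor $(1+o(1))\ln M/\ln\ln M$ for every monotone norm of the slot rewards, without being told the norm. This is optimal, including the leading constant, for the maximum and for every fixed $\ell_p$ norm with $p>1$. Over all monotone subadditive rewards, the optimal factor is $(1+o(1))\ln M$. For the maximum, a broadcast of $\log_2\ln M-O(1)$ bits is necessary and sufficient to make the factor bounded.

**Keywords:** slate bandits, decentralized learning, test scores, header bidding.

## 1 Introduction

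In a slate bandit problem an agent fills $M$ slots in each round, choosing one of $K$ base actions per slot. Each chosen action returns a random reward, and a function $f$ combines these into the reward of the slate. An example is a publisher who sets a reserve price on each of $M$ advertising platforms and collects the largest of the resulting revenues.

If $f$ is a sum, every slot can be left to its own bandit algorithm. Rhuggenaath, Akcay, Zhang and Kaymak [1] study non-separable functions, such as the maximum, for which this fails. Their algorithm pools the observations of all slots and compares all $K^M$ slates. In their experiments it beats a benchmark that runs UCB1 or Thompson sampling in each slot.

That benchmark has two handicaps: its slots exchange no information, and they rank actions by their means. Only the first is inherent in treating the slots separately. We therefore ask: *what fraction of the optimal reward can be guaranteed when each slot sees only its own rewards, but may use them in any way?* We call the reciprocal of this fraction the price of separability.

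Our contributions are the following.

- For monotone norms, the largest price of separability is $(1+o(1))\ln M/\ln\ln M$. The maximum attains it, already in the reserve price problem with one bidder per platform.
- For monotone subadditive functions, the largest price is $(1+o(1))\ln M$.
- Both factors are achieved, up to an additive term $\tilde O(M\sqrt{KT}+MK)$ over $T$ rounds, by an algorithm that never enumerates slates.
- For the maximum, we determine up to a constant factor how the price falls when $B$ bits are broadcast to the slots.

Section 2 reviews related work and Section 3 defines the model. Section 4 contains the algorithm, its analysis and the lower bounds. Section 5 shows that neither subadditivity nor independence can be dropped, and Section 6 concludes.

## 2 Related Literature

Three lines of work are close to ours. The first concerns centralized learning with independent arms and nonlinear rewards [1, 2, 3]. There the learner optimizes over all slots jointly. For the maximum, the corresponding subset selection problem has approximation schemes [2, 4, 5]. We borrow the optimistic distributions of Chen et al. [2].

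The second concerns test scores. Kleinberg and Raghu [6] select $k$ random variables with a large expected maximum by ranking them on their top $1/k$ tails, and lose only a constant factor. Sekar, Vojnovic and Yun [7] extend the approach to a class of submodular objectives, and Mehta et al. [5] study quantile scores. Our scores are of the same kinds. In those papers, however, a central planner compares the scores of all candidates. A slot in our model cannot tell how many other slots matter, and we prove that no constant factor is then possible.

The third concerns optimization with limited information. Greedy agents who do not observe each other can lose a factor $M$ on a submodular objective [8]. Dobzinski, Nisan and Oren [9] prove limits on non-interactive allocation, and the hidden line in our Proposition 4 is in the spirit of their constructions. The broadcast model of Section 4.5 is due to Cummings et al. [10]. Gopalan et al. [11] study the communication needed to estimate $\mathbb E f(Y_1,Y_2)$ when two parties hold the two distributions.

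Guessing an unknown scale on a logarithmic grid is a standard device, for instance in pricing [12]. Lower bounds of the form $\log/\log\log$, built from geometric scales, appear in [13]. We are not aware of earlier work that determines the price of separability for the maximum or for either of our classes.

## 3 Problem formulation

### 3.1 Problem definition and notation

There are $M\ge2$ slots, and a slate is a vector $b\in\{1,\dots,K\}^M$. Action $k$ in slot $i$ has a reward $Y_i(k)\in[0,1]$ with distribution $D_{ik}$. We call $(D_{i1},\dots,D_{iK})$ the *menu* of slot $i$. Put
$$\mu(b)=\mathbb E f\big(Y_1(b_1),\dots,Y_M(b_M)\big),\qquad \mu^*=\mu(b^*)=\max_b\mu(b).$$

**Assumption 1.** Rewards are independent across slots and rounds.

**Assumption 2.** The function $f:[0,1]^M\to[0,1]$ is measurable and non-decreasing in each coordinate, and $f(0)=0$.

Assumption 1 is taken from [1]. Assumption 2 concerns realized rewards. It does not make $\mu(b)$ monotone in the slot-level means, which is the property that [1] dispenses with.

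Let $y^S$ be the vector $y$ with its coordinates outside $S$ set to zero. We consider two classes of functions.

- The function $f$ is *subadditive* if $f(y)\le f(y^S)+f(y^{S^c})$ for all $y$ and $S$.
- The function $f$ is a *monotone norm* if it is the restriction of a non-decreasing, convex and positively homogeneous function on $[0,\infty)^M$.

Monotone norms are subadditive. They include the maximum, the three test functions of [1], and, after scaling, all $\ell_p$ norms and all maxima of non-negative linear functions. The click probability $1-\prod_i(1-y_i)$ is subadditive but is not a norm. We write $g_i(x)=f(xe_i)$ for the reward generated by slot $i$ alone.

An algorithm is *slot-wise* if the action of slot $i$ in each round depends only on that slot's past actions and rewards, on $(i,f,M,K,T)$, and on a random seed that the slots may share. If $b_t$ is the slate played in round $t$, the $\alpha$-regret is
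$$\mathcal R_T^\alpha=\frac{T\mu^*}{\alpha}-\mathbb E\sum_{t=1}^T\mu(b_t).$$
The *price of separability* $P(f)$ is the infimum of all $\alpha\ge1$ with the following property: for every $K$, some slot-wise algorithm has $\limsup_T\mathcal R^\alpha_T/T\le0$ on every instance.

**Example 1.** Let $f$ be the maximum. In every slot, a safe action pays $v$ surely and a risky action pays $1$ with probability $1/M$. The all-risky slate earns at least $1-1/e$. If $v=2/M$, learners that maximize their own mean settle on the safe action and lose a factor of order $M$.

Now let $v=M^{-1/2}$, and allow some slots to be *inactive*, meaning that all their actions pay $0$. Suppose that each slot settles on an action determined by its menu. If some slot would choose the risky action, make it the only active slot. Otherwise, make all slots active. In both cases a factor of order $\sqrt M$ is lost, so no deterministic score comes close to our bounds. ∎

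### 3.2 Example application: reserve prices in header bidding

In the application of [1], the slots are supply side platforms, the actions are reserve prices and $f$ is the maximum. A slot-wise algorithm tunes each platform's reserve from that platform's revenues alone.

Suppose that a platform has one bidder, whose bid is at least $v_k$ with probability $q_k$. Reserve $v_k$ then earns $v_k$ with probability $q_k$, and $0$ otherwise. Every menu of this form with increasing $v_k$ and decreasing $q_k$ arises from some bid distribution. Our lower bound for the maximum uses only such platforms and platforms without bids.

## 4 Algorithms and Analysis

### 4.1 The TAIL-SLOT algorithm

For $Y\sim D$ and $u,q>0$, define the upper quantile and the tail integral
$$Q_D(u)=\inf\{x\ge0:\mathbb P(Y>x)\le u\},\qquad R_D(q)=\int_0^qQ_D(u)\,du .$$
For $q\ge1$, $R_D(q)$ is the mean. If $U$ is uniform on $(0,1)$, then $Q_D(U)\sim D$. For $x\ge0$ we have
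$$Q_D(u)>x\iff \mathbb P(Y>x)>u,\qquad\quad \mathbb E(Y-x)_+=\max_{q\ge0}\{R_D(q)-xq\},\tag{4.1}$$
and the maximum is attained at $q=\mathbb P(Y>x)$.

A slot that competes with $m$ similar slots for the maximum should care about roughly the top $1/m$ of its distribution. Since it does not know $m$, it draws a tail level at random. The rule has one version for each class.

- For norms, let $a>1$ solve $(a-1)\ln a=\ln M$. Then $a=(1+o(1))\ln M/\ln\ln M$.
- For subadditive functions, let $a=1+\ln M$.

In both versions put
$$\eta=\frac1{1+\sqrt{a+1}},\qquad \beta=\frac a{1-\eta}.$$

**The tail rule** in slot $i$, for a menu $(D_1,\dots,D_K)$. Ties go to the smallest index.

1. With probability $\eta$, take the *rare branch*: maximize $\int_0^{1/M}g_i(Q_{D_k}(u))\,du$ over $k$. For norms $g_i$ is linear, so we maximize $R_{D_k}(1/M)$.
2. Otherwise, take the *main branch*.
   - For norms, draw $\ln q$ uniformly from $[-\ln M,\ln a]$, an interval of length $a\ln a$. Maximize $R_{D_k}(q)$.
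   - For subadditive functions, draw $q$ with an atom of mass $1/a$ at $1/M$ and density $1/(aq)$ on $(1/M,1)$. Maximize $Q_{D_k}(q)$.

The norm version does not use $f$. The learning algorithm applies the rule to optimistic estimates of the menu.

> **Algorithm 1: TAIL-SLOT** (run independently in each slot)
>
> Set $L=\ln(2MKT^2)$ and $r_n=\sqrt{L/(2n)}$. In each round:
>
> 1. For each action $k$ not yet played, let $\tilde D_k$ be the point mass at $1$.
> 2. For each action $k$ played $n\ge1$ times, let $\hat S_k(x)$ be the fraction of its rewards above $x$. Let $\tilde D_k$ be the distribution on $[0,1]$ that exceeds each $x\in[0,1)$ with probability $\min\{1,\hat S_k(x)+r_n\}$.
> 3. Apply the tail rule to $(\tilde D_1,\dots,\tilde D_K)$ with fresh private randomness. Play the chosen action and record its reward.

### 4.2 Approximation bounds

We first analyze the rule when each slot knows its own menu. Let $Z_i$ be the reward of slot $i$ under the rule, including the randomness of the choice. The $Z_i$ are independent, and the value of the rule is $V=\mathbb Ef(Z)$.

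Let $Q_i^*$ and $R_i^*$ belong to action $b_i^*$ of slot $i$, and let the $U_i$ be independent uniform variables. Split the rewards of the optimal slate into a bulk part and a rare part by setting
$$X_i=Q_i^*(U_i)\,\mathbb I\{U_i>1/M\},\qquad W=\sum_i\int_0^{1/M}g_i(Q_i^*(u))\,du .$$
By subadditivity we can split off, one at a time, the coordinates with $U_i\le1/M$. Hence
$$\mu^*\le\mathbb Ef(X)+W.\tag{4.2}$$

**Lemma 1.** In both versions, $V\ge\eta(1-\eta)W$.

*Proof.* Generate $Z_i$ by evaluating the quantile function of the chosen action at $U_i$. Let $E_i$ be the event that slot $i$ takes the rare branch and $U_i\le1/M$. These events are independent, and each has probability $\eta/M$. By monotonicity,
$$f(Z)\ge\sum_i g_i(Z_i)\,\mathbb I\{E_i\}\prod_{j\ne i}\mathbb I\{E_j^c\},$$
because at most one term is non-zero. The rare branch chooses an action whose integral is at least that of $b_i^*$. Taking expectations gives $V\ge\eta W(1-\eta/M)^{M-1}\ge\eta(1-\eta)W$. ∎

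The next lemma is the central step. It shows that one mixture of actions, scaled by $\beta$, dominates the bulk of every action in the increasing convex order [14]. The slot therefore need not know which of its actions belongs to the optimal slate.

**Lemma 2.** If $f$ is a monotone norm, the norm version satisfies $\mathbb Ef(X)\le\beta V$.

*Proof.* We claim that for every $i$ and every $x\ge0$,
$$\mathbb E(\beta Z_i-x)_+\ge\mathbb E(X_i-x)_+ .\tag{4.3}$$
Let $\pi=\mathbb P(Y_i(b_i^*)>x)$. If $\pi\le1/M$, the right side is zero. Otherwise, by (4.1), it is at most $R_i^*(\pi)-x\pi$, and the interval $[\pi,a\pi]$ lies in $[1/M,a]$.

With probability $(1-\eta)/a=1/\beta$, the slot takes the main branch and draws $q\in[\pi,a\pi]$. The action $k$ that it chooses then satisfies $R_{D_{ik}}(q)\ge R_i^*(q)\ge R_i^*(\pi)$. By (4.1) and $q\le\beta\pi$,
$$\mathbb E(\beta Y_i(k)-x)_+\ge\beta R_{D_{ik}}(q)-xq\ge\beta\big(R_i^*(\pi)-x\pi\big).$$
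Multiplying by the probability $1/\beta$ proves (4.3).

With the other coordinates fixed, $f$ is a non-decreasing convex Lipschitz function of $y_i\in[0,\infty)$. It therefore equals a constant plus $\int(y_i-x)_+\,d\nu(x)$, for a non-negative measure $\nu$ on $[0,\infty)$. By (4.3) and independence, replacing $X_i$ by $\beta Z_i$ one coordinate at a time cannot decrease the expectation. Thus $\mathbb Ef(X)\le\mathbb Ef(\beta Z)=\beta V$. ∎

**Lemma 3.** If $f$ is subadditive, the subadditive version satisfies $\mathbb Ef(X)\le\lceil\beta\rceil V$.

*Proof.* Fix $i$ and $x\ge0$, define $\pi$ as above, and suppose that $\pi>1/M$. If the main branch draws $q<\pi$, then $Q_i^*(q)>x$. The chosen action $k$ thus has $Q_{D_{ik}}(q)>x$, and so $\mathbb P(Y_i(k)>x)>q$. Consequently
$$\mathbb P(Z_i>x)\ge(1-\eta)\Big(\frac1{aM}+\int_{1/M}^{\pi}q\,\frac{dq}{aq}\Big)=\frac\pi\beta\ge\frac{\mathbb P(X_i>x)}{\lceil\beta\rceil}.$$
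If $\pi\le1/M$, the last expression is zero, so it is again a lower bound on $\mathbb P(Z_i>x)$.

We finish with a standard sampling argument for subadditive functions [15]. Assign every slot independently and uniformly to one of $\lceil\beta\rceil$ sets $S_1,S_2,\dots$. Subadditivity gives $\mathbb Ef(X)\le\lceil\beta\rceil\,\mathbb Ef(X^{S_1})$. The coordinates of $X^{S_1}$ are independent, and we have shown that $Z_i$ stochastically dominates the $i$-th of them. By monotonicity, $\mathbb Ef(X^{S_1})\le V$. ∎

**Proposition 1.** The tail rule satisfies $V\ge\mu^*/\alpha$ for all menus, where
$$\alpha=\big(1+\sqrt{a+1}\big)^2=(1+o(1))\frac{\ln M}{\ln\ln M}\quad\text{for monotone norms,}$$
$$\alpha=\big(1+\sqrt{a+1}\big)^2+1=(1+o(1))\ln M\quad\text{for subadditive functions.}$$

*Proof.* Insert Lemmas 1–3 into (4.2), and use $\lceil\beta\rceil\le\beta+1$ and
$$\beta+\frac1{\eta(1-\eta)}=\frac{a+1/\eta}{1-\eta}=\big(1+\sqrt{a+1}\big)^2. \qquad ∎$$

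### 4.3 Regret bounds

**Lemma 4** ([16]). Let $\hat S$ be the empirical survival function of $n$ independent draws from a distribution with survival function $S$. Then $\mathbb P(\sup_x|\hat S(x)-S(x)|>r)\le2e^{-2nr^2}$ for all $r>0$.

**Proposition 2.** With $\alpha$ as in Proposition 1, TAIL-SLOT satisfies
$$\mathcal R_T^\alpha\le M\sqrt{8KT\ln(2MKT^2)}+MK+2 .$$
In particular, $P(f)\le\alpha$.

*Proof.* Let $G$ be the event that, for every slot, every action and every $n\le T$, the empirical survival function of the first $n$ draws is uniformly within $r_n$ of the true one. Lemma 4 and a union bound give $\mathbb P(G)\ge1-1/T$.

On $G$, each optimistic survival function exceeds the true one by an amount in $[0,2r_n]$. Let $\phi:[0,1]\to[0,1]$ be non-decreasing. Each non-empty set $\{\phi>z\}$ is an interval ending at $1$. Integrating over $z$ shows that the optimistic expectation of $\phi$ also exceeds the true one by an amount in $[0,2r_n]$. For an unplayed action the same holds with $2r_0:=1$.

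Let $\tilde\mu_t$ be the value function of the optimistic menus in round $t$, and let $n_t(i,k)$ count the earlier plays of action $k$ in slot $i$. Changing one coordinate at a time, we find that on $G$, for all $b$,
$$0\le\tilde\mu_t(b)-\mu(b)\le\sum_i2r_{n_t(i,b_i)}.\tag{4.4}$$

Apply Proposition 1 to the optimistic menus, conditionally on the past. This gives $\mathbb E\tilde\mu_t(b_t)\ge\mathbb E\tilde\mu_t(b^*)/\alpha\ge\mathbb P(G)\mu^*/\alpha$. Therefore
$$\mathcal R_T^\alpha\le1+\mathbb E\sum_t\big(\tilde\mu_t(b_t)-\mu(b_t)\big).$$
The complement of $G$ contributes at most $1$ to this expectation. On $G$, suppose that a slot plays action $k$ exactly $T_k$ times. Its total contribution to the bounds (4.4) is at most
$$K+\sum_k\sum_{n=1}^{T_k}\sqrt{2L/n}\le K+\sum_k\sqrt{8LT_k}\le K+\sqrt{8LKT}.$$
Summing over the slots completes the proof. ∎

### 4.4 Lower bounds

The bounds in this subsection hold for every horizon, even if each slot is told its own menu. Each uses a finite family of instances, so one instance is bad for infinitely many $T$. They therefore bound $P(f)$ from below. We write $\bar\mu=\frac1T\mathbb E\sum_t\mu(b_t)$.

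For use in Section 4.5, the first bound also allows a *$B$-bit broadcast*. This is an arbitrary function of the instance and the seed, with $2^B$ possible values, which all slots receive before the first round.

**Proposition 3.** Let $f$ be the maximum. Let $\rho>s\ge2$ and $K$ be integers with $\rho^{K-1}\le M$. For every slot-wise algorithm with a $B$-bit broadcast, and every $T$, there is an instance as in Section 3.2 with
$$\frac{\bar\mu}{\mu^*}\le\frac{s(s+1)}\rho+\frac{s+1}{s-1}\cdot\frac{2^B}K .\tag{4.5}$$

*Proof.* In an active slot, action $k$ pays $v_k=(s/\rho)^{K-k}$ with probability $q_k=1/(s\rho^{k-1})$, and pays $0$ otherwise. In scenario $j\in\{1,\dots,K\}$, a uniformly random set of $\rho^{j-1}$ slots is active. Playing action $j$ everywhere shows that
$$\mu^*\ge v_j(1-e^{-1/s})\ge\frac{v_j}{s+1}.\tag{4.6}$$

Let $b^w_{t,i}$ be the action that slot $i$ would take in round $t$ if it were active and received the message $w$. For fixed $w$, this variable is independent of the active set, and its distribution does not depend on $j$. Put
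$$\lambda_k=\frac1{MT}\sum_{w,t,i}\mathbb P(b^w_{t,i}=k),\qquad\text{so that}\qquad\sum_k\lambda_k=2^B.$$
In scenario $j$, the expected number of active slots that play $k$, averaged over rounds, is at most $\rho^{j-1}\lambda_k$.

Actions below $j$ pay at most $v_js/\rho$. For the other actions we bound the maximum by the sum, and use $\rho^{j-1}v_kq_k=v_js^{-(k-j)-1}$. Averaged over the active set, this gives
$$\frac{\bar\mu}{v_j}\le\frac s\rho+\frac1s\sum_{k\ge j}\lambda_ks^{-(k-j)}.\tag{4.7}$$
Summed over $j$, the last term is at most $2^B/(s-1)$. For some $j$ it is thus at most $2^B/((s-1)K)$. Fix an active set that is no better for the algorithm than the average, and divide by (4.6). ∎

**Corollary 1.** As $M\to\infty$, $P(f)=(1+o(1))\ln M/\ln\ln M$ for the maximum. The same holds for $f(y)=M^{-1/p}\|y\|_p$ with any fixed $p>1$.

*Proof.* Proposition 2 gives the upper bound. For the lower bound we treat general $B$. Suppose that $\Lambda=2^{-B}\ln M\to\infty$, and take
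$$s=\lceil\ln\Lambda\rceil,\qquad\rho=\lceil s(s+1)\Lambda\rceil,\qquad K=1+\lfloor\ln M/\ln\rho\rfloor .$$
Then (4.5) gives
$$\bar\mu/\mu^*\le(1+o(1))\ln\Lambda/\Lambda .\tag{4.8}$$
The case $B=0$ proves the claim for the maximum.

For $\ell_p$, drop the scale factor and set $B=0$. Use the same construction with $\rho=\lceil s^{3p/(p-1)}\ln M\rceil$ and the corresponding $K$. Bound (4.6) and the treatment of the actions $k\ge j$ remain valid.

Let $N_k$ be the number of slots that pay $v_k$. By the triangle inequality, the actions below $j$ contribute at most $\sum_{k<j}v_kN_k^{1/p}$. By Jensen's inequality, the term $s/\rho$ in (4.7) is thus replaced by $\sum_{k<j}\theta^{j-k}\lambda_k^{1/p}$, where $\theta=s\rho^{1/p-1}\to0$. For large $M$ we have $K\le\ln M$, and the average of this sum over $j$ is at most
$$2\theta K^{-1/p}=\frac{2s}K\Big(\frac K\rho\Big)^{1-1/p}\le\frac2{s^2K}.$$
Averaging both terms over $j$, some scenario has $\bar\mu/\mu^*\le(1+o(1))/K$. Finally, $K=(1+o(1))\ln M/\ln\ln M$. ∎

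The saving of $\ln\ln M$ in Lemma 2 comes from scaling rewards, which is possible for norms. The next result shows that the saving is not available for all subadditive functions.

**Proposition 4.** There are subadditive functions $f$ satisfying Assumption 2 with $P(f)\ge(1-o(1))\ln M$.

*Proof.* Let $M$ be large. Choose a prime $h\in[(\ln M)^6,2(\ln M)^6]$ and set
$$n=\lfloor M/h^2\rfloor,\qquad s=\lceil\ln M\rceil,\qquad K=1+\lfloor(s-1)\ln n\rfloor,\qquad q_k=(1-1/s)^{k-1}.$$
Then $K\le1+(\ln M)^2<h$ and $q_K\ge e^{-(K-1)/(s-1)}\ge1/n$.

Place $n$ slots at each point of the plane $\mathbb F_h^2$, and ignore the remaining slots. Define
$$f(y)=\frac{q_K}M\,\max_{1\le k\le K}\ \max_{\text{lines }\ell\text{ of slope }k}\ \frac1{q_k}\,\#\{i\text{ on }\ell:\ y_i\ge k/K\}.$$
This function satisfies Assumption 2. It is a maximum of functions that are additive over slots, so it is subadditive. We drop the factor $q_K/M$ from now on.

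In an active slot, action $k$ pays $k/K$ with probability $q_k$, and pays $0$ otherwise. In scenario $j$, the active slots are those on a uniformly random line $\ell$ of slope $j$. Playing $j$ everywhere gives $\mu^*\ge hn$. We bound $f$ by the term of $\ell$ plus the largest of the other terms.

*The term of $\ell$.* Let $\lambda_k$ be the probability that a slot plays $k$ when active, averaged over the $h^2n$ slots and the $T$ rounds. It does not depend on the scenario. Every slot lies on $\ell$ with probability $1/h$, so this term has average value
$$hn\sum_{k\ge j}\lambda_k(1-1/s)^{k-j}.$$
The sum of these values over $j$ is at most $hns$. For some $j$ the value is therefore at most $hns/K$.

*The other terms.* Any other line meets $\ell$ in at most one point. Its term is thus zero, or is one of the $hK$ variables
$$N_{z,k}=q_k^{-1}\#\{i\text{ at }z:\ Y_i\ge k/K\},\qquad z\in\ell,\ k\le K.$$
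Given the slate, each count is a sum of $n$ independent indicators with means at most $q_k$. Hence $\mathbb EN_{z,k}^2\le n^2+n/q_k\le2n^2$. Bounding the maximum by the Euclidean norm gives $\mathbb E\max_{z,k}N_{z,k}\le n\sqrt{2hK}$.

It follows that some instance has
$$\frac{\bar\mu}{\mu^*}\le\frac sK+\sqrt{\frac{2K}h}=\frac{1+o(1)}{\ln M}.\qquad ∎$$

### 4.5 The value of a short broadcast

For the maximum, a constant factor only requires the slots to know the scale of the optimal reward. We now quantify this for slots that know their own menus.

**Proposition 5.** Let $f$ be the maximum, and let $a>1$ solve $(a-1)\ln a=2^{-B}\ln(8M)$. There is a $B$-bit broadcast after which the slots, each using only its own menu, earn at least $\mu^*/(8a)$.

*Proof.* Assume that $\mu^*>0$. Let $\psi_i(x)=\max_k\mathbb E(Y_i(k)-x)_+$ and $m_i=\psi_i(0)$. By continuity, some $x^*>0$ satisfies $\sum_i\psi_i(x^*)=x^*$. Since $\max_iy_i\le x^*+\sum_i(y_i-x^*)_+$, we have $m_i\le\mu^*\le2x^*$.

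Call slot $i$ *relevant* if $m_i\ge x^*/(2M)$. The sum of $\psi_i(x^*)$ over relevant slots is at least $x^*/2$. For a relevant slot, $\ln x^*$ lies in the window $[\ln(m_i/2),\ln(2Mm_i)]$, which has length $\ln(4M)$.

Tile the real line with consecutively numbered cells of length $2^{-B}\ln(8M)$. Broadcast the number, modulo $2^B$, of the cell that contains $\ln x^*$. At most two cells with this residue meet the window of a given slot. The slot picks one of them uniformly and extends it downward by $\ln a$, to length $a\ln a$. It draws $\ln\tau$ uniformly from the result and plays an action that attains $\psi_i(\tau)$. A slot with no such cell, or with $m_i=0$, plays arbitrarily.

Put $x=x^*/a$. A relevant slot has $\tau\in[x,x^*]$ with probability at least $1/(2a)$. In that case its action $k$ satisfies $\mathbb E(Y_i(k)-x)_+\ge\psi_i(\tau)\ge\psi_i(x^*)$. The independent rewards $Z_i$ therefore satisfy $\sum_i\mathbb E(Z_i-x)_+\ge x/4$.

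We finish with the threshold argument from prophet inequalities [17]. We have
$$\max_iZ_i\ge x\,\mathbb I\{\max_iZ_i>x\}+\sum_i(Z_i-x)_+\,\mathbb I\{Z_j\le x\text{ for all }j\ne i\}.$$
With $\pi=\mathbb P(\max_iZ_i>x)$, this yields $\mathbb E\max_iZ_i\ge\pi x+(1-\pi)x/4\ge x/4\ge\mu^*/(8a)$. ∎

Combining Proposition 5 with (4.8) gives the whole trade-off.

**Corollary 2.** For the maximum with known menus and a $B$-bit broadcast, the best achievable factor is
$$\Theta\Big(1+\frac{\Lambda}{\ln(e+\Lambda)}\Big),\qquad\Lambda=2^{-B}\ln M .$$
It is bounded if and only if $B\ge\log_2\ln M-O(1)$.

## 5 Limits of the assumptions

**Example 2 (the minimum).** The minimum, which [1] motivates by reliability problems, is not subadditive. Its price is infinite for every $M\ge2$.

Fix $\delta\in(0,1)$. Let action $k$ of slot 1 pay $\delta^{2(K-k)}$ with probability $\delta^k$, and $0$ otherwise. In scenario $j$, every action of every other slot pays $\delta^{2(K-j)}$ surely. Action $k$ then earns exactly $\delta^{|k-j|}\mu^*$. The behavior of slot 1 does not depend on $j$, so some scenario has $\bar\mu/\mu^*\le1/K+\delta$. ∎

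**Example 3 (dependent slots).** Without independence across slots, the maximum can cost a factor of order $M$.

Let $K=M$, and give every action a Bernoulli$(1/M)$ reward. In each slot, one uniformly chosen action uses a private coin. All other actions in all slots share one common coin per round. The private coins give $\mu^*\ge1-1/e$. A slot's observations carry no information about which action is private, so it plays that action with probability $1/M$. A union bound gives $\bar\mu\le2/M$ on average over instances. ∎

## 6 Conclusion

We determined what it costs to treat a non-separable slate bandit one slot at a time. The worst-case factor is $(1+o(1))\ln M/\ln\ln M$ for monotone norms and $(1+o(1))\ln M$ for monotone subadditive functions. The factor of order $M$ lost by the usual benchmark is therefore avoidable, although some unbounded loss is not.

The constants are sharp only as $M\to\infty$, and our bounds say little about the four or five slots used in the experiments of [1]. The exact price for small $M$ remains to be found, as does a formula for $P(f)$ that covers every individual norm.
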